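# The Law of the Antitonic Price: Gaussian Limits and Exact Regret in Shape-Constrained Dynamic Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

Bracale et al. (2025) set prices in the linear valuation model by maximizing revenue against an antitonic fit of $n$ binary sales. We ask what the distribution of the resulting price is. For smooth demand with a nondegenerate optimum, we prove that it is asymptotically Gaussian, with standard deviation of order $n^{-1/6}(\log n)^{-1/3}$. The expected loss per round is an explicit multiple of $(n\log^2 n)^{-1/3}$ and does not depend on the curvature of the revenue function. This determines the regret of the policy, with its leading constant, and gives the optimal exploration length and design. We also prove that the bias of the price is only $\widetilde{\mathcal O}(n^{-1/3})$. Consequently, averaging antitonic prices over subsamples lowers the regret exponent from $3/4$ to $2/3$, with no bandwidth, price grid or confidence radius.

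## 1 Introduction

In contextual pricing, a seller observes features $x_t$, posts a price, and learns only whether the valuation $v_t=\theta_0^\top x_t+z_t$ was at least that price. The survival function $S_0$ of the noise is unknown but monotone. Bracale et al. (2025) estimate it by antitonic regression and post a maximizer of $p\,\widehat S(p-\widehat\theta^\top x_t)$. We call this maximizer the *antitonic price*. They bound its loss by the uniform error of $\widehat S$, which has order $(\log n/n)^{1/3}$ for Lipschitz noise.

How is the antitonic price distributed around the optimal price?

Pointwise theory for isotonic regression does not answer this. The fitted revenue curve is a sawtooth with teeth of height about $n^{-1/3}$, and the price sits on the tip of a tooth. Roughly $n^{1/6}$ teeth lie close enough to the optimum to compete, so the winner is decided by the extremes of the regression error. We show that these extremes act as Gumbel perturbations of the true revenue. Maximizing a parabola under such perturbations produces a Gaussian.

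**Contribution.** For a fixed smooth instance we prove the following.

1. The antitonic price is asymptotically normal. Its loss is asymptotically $\varrho_n\chi_1^2$, where
$$\varrho_n=\left\{\frac{(\text{optimal revenue})^2\times(\text{no-sale probability at the optimum})}{(\text{design density at the optimum})\times n\log^2n}\right\}^{1/3}.$$
The fitted revenue overstates the optimal revenue by about $\varrho_n\log n$ (Theorem 4.4). We also identify the local limit of the pricing rule as a function of the context (Theorem 4.5).
2. With the best exploration length, the policy has regret asymptotic to an explicit multiple of $T^{3/4}/\sqrt{\log T}$. We find the design that minimizes this multiple (Theorem 4.7).
3. The bias of the price is at most the square of its standard deviation, up to logarithms (Theorem 4.6). An average of antitonic prices therefore achieves regret $\widetilde{\mathcal O}(T^{2/3})$ (Theorem 4.8).

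### 1.1 Related Works

To our knowledge, the best previous guarantees for the antitonic price are those of Bracale et al. (2025). Table 1 compares them with ours. Their regret bounds require less smoothness than we assume.

**Table 1.** The antitonic price for smooth demand with a nondegenerate optimum.

| | Implied by Bracale et al. | This work |
|---|---|---|
| Price error | $\mathcal O_P((\log n/n)^{1/6})$ | Gaussian, scale $n^{-1/6}(\log n)^{-1/3}$ |
| Bias | $\widetilde{\mathcal O}(n^{-1/6})$ | $\widetilde{\mathcal O}(n^{-1/3})$ |
| Loss per round | $\mathcal O((\log n/n)^{1/3})$ | $\sim\varrho_n\asymp(n\log^2n)^{-1/3}$ |
| Regret | $\mathcal O(T^{3/4}\sqrt{\log T})$ | $\sim\text{const}\cdot T^{3/4}/\sqrt{\log T}$ at best; $\widetilde{\mathcal O}(T^{2/3})$ with averaging |

Other policies use discretization, smoothing or confidence bounds. Tullii et al. (2024) obtain regret $\widetilde{\mathcal O}(T^{2/3})$ for Lipschitz noise, and Xu and Wang (2026) do so for arbitrary bounded noise. Smaller exponents are attainable under smoothness and further structure (Chai et al., 2026; Y. Fan et al., 2026). Our subject is the antitonic price itself, and we do not claim a new minimax rate for the model.

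The closest statistical result is the Gumbel limit for the uniform error of Grenander-type estimators, due to Durot, Kulikov and Lopuhaä (2012) and building on Hooghiemstra and Lopuhaä (1998). It describes the size of the largest error over a fixed interval. We need the location of a penalized maximum in a shrinking window, together with its moments and a polynomially accurate bound on its mean.

Our limit process is known from Burgers turbulence (Kida, 1979; Molchanov, Surgailis and Woyczynski, 1995). Our treatment of dependent maxima follows Newell (1964). Banerjee, Durot and Sen (2019) studied averaging of isotonic estimates over subsamples, and we apply that idea to the maximizers.

### 1.2 Notation

We write $a_n\sim b_n$ if $a_n/b_n\to1$, and $a_n\asymp b_n$ if the ratio stays between two positive constants. The symbol $\widetilde{\mathcal O}$ hides powers of logarithms. The instance, including the dimension $d$, is fixed. Constants $c,C>0$ may depend on it and may change between lines. "With high probability" (w.h.p.) means with probability $1-\mathcal O(1/n)$. LCM stands for least concave majorant, and its slope always means its left derivative.

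## 2 Problem Setting

At time $t$ the seller sees $x_t\in\mathbb R^d$, posts $p_t\in[0,p_{\max}]$, and observes $y_t=\mathbf 1\{p_t\le\theta_0^\top x_t+z_t\}$. The $z_t$ are i.i.d., centered and independent of the contexts. They have c.d.f. $F_0=1-S_0$ and density $f_0$. The interior of the convex hull of their support is a known bounded interval $\mathcal U$.

Call $u=\theta_0^\top x$ the *index* and $w=p-u$ the *offset*. Define
$$r_u(w)=(u+w)S_0(w),\qquad r_u^*=\max_{w\in\overline{\mathcal U}}r_u(w),\qquad \operatorname{reg}(p,x)=r_u^*-r_u(p-u).$$
The cumulative regret is $R(T)=\mathbb E\sum_{t\le T}\operatorname{reg}(p_t,x_t)$.

## 3 Proposed Algorithm

Fix a design density $g$ on $\mathcal U$. Box 1 is the exploration procedure of Bracale et al., who take $g$ uniform. All prices are clipped to $[0,p_{\max}]$.

> **Box 1: One exploration block of size $n$.**
>
> 1. For $n$ rounds, post uniform prices on $[0,p_{\max}]$. Let $\widehat\theta$ be the least squares coefficient of $p_{\max}y_t$ on $x_t$.
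> 2. For $n$ further rounds, draw $w_t\sim g$ and post $\widehat\theta^\top x_t+w_t$. Let $\widehat S$ be the antitonic regression of $y_t$ on $w_t$.
> 3. Let $\widehat w_n(u)$ maximize $(u+w)\widehat S(w)$ over the sampled offsets. Return the rule $\widehat p_n(x)=\widehat\theta^\top x+\widehat w_n(\widehat\theta^\top x)$.

Step 3 amounts to using the left-continuous version of $\widehat S$. We write $\widehat r_n(x)$ for the maximal fitted revenue at context $x$.

> **Algorithm 1: Averaged antitonic pricing.** In epoch $k$, of length $\tau_k=\tau_12^{k-1}$:
>
> 1. Run $m_k$ independent exploration blocks of size $n_k$, where $2m_kn_k\le\tau_k$.
> 2. In each remaining round, post the average of the $m_k$ prices that these blocks recommend.

The original policy for Lipschitz noise has $m_k=1$ and $n_k=\lceil d^{1/3}\tau_k^{3/4}/2\rceil$.

## 4 Regret Analysis

We first describe the output of one block and then deduce the regret results. Theorems 4.4–4.6 are proved in Appendix A.

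### 4.1 Estimation of $\theta_0$

**Assumption 4.1.** The contexts are i.i.d. with compact support $\mathcal X$, and $\mathbb E x_tx_t^\top$ is positive definite. There is a compact interval $\mathcal I$ whose interior contains $\theta_0^\top\mathcal X$ and which satisfies $\mathcal I+\overline{\mathcal U}\subset(0,p_{\max})$.

**Lemma 4.2** (J. Fan, Guo and Yu, 2021, Lemma 4.1). *Under Assumption 4.1, $\|\widehat\theta-\theta_0\|_2\le C\sqrt{\log n/n}$ w.h.p.*

### 4.2 Distribution of the antitonic price

**Assumption 4.3.**

(a) $S_0$ is Lipschitz on $\mathbb R$ and three times continuously differentiable on $\mathcal U$.

(b) For each $u\in\mathcal I$, the function $r_u$ has a unique maximizer $w_u$ on $\overline{\mathcal U}$. It lies in $\mathcal U$, and $\kappa_u:=-r_u''(w_u)>0$.

(c) The density $g$ is Lipschitz and bounded away from zero on $\mathcal U$.

For example, (a) and (b) hold for the density $6(1/4-z^2)$ on $(-1/2,1/2)$ that appears in the simulations of Bracale et al. Assumptions 4.1 and 4.3 are in force from now on. Put
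$$p_u=u+w_u,\qquad \varrho_n(u)=\left\{\frac{(r_u^*)^2F_0(w_u)}{g(w_u)\,n\log^2n}\right\}^{1/3},\qquad h_n(u)=\sqrt{\frac{2\varrho_n(u)}{\kappa_u}}.$$
The first-order condition for $w_u$ is
$$p_uf_0(w_u)=S_0(w_u).\tag{1}$$

**Theorem 4.4.** *Fix $x\in\mathcal X$ and let $u=\theta_0^\top x$. As $n\to\infty$, the following hold.*

*(a) The price is asymptotically normal:*
$$\frac{\widehat p_n(x)-p_u}{h_n(u)}\xrightarrow{d}N(0,1).$$
*The fourth moment of the left side is bounded uniformly in $x$ and in large $n$.*

*(b) We have $\operatorname{reg}(\widehat p_n(x),x)/\varrho_n(u)\xrightarrow{d}\chi^2_1$. The expectation of this ratio is uniformly bounded and tends to $1$.*

*(c) There are numbers $\mu_n\sim\varrho_n(u)\log n$ such that $\{\widehat r_n(x)-r_u^*-\mu_n\}/\{2\varrho_n(u)\}$ converges, jointly with (a), to an independent standard Gumbel variable.*

Curvature cancels in (b). A flatter revenue curve lets more distant teeth compete, and it makes each price error cheaper by the compensating factor.

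Part (a) also gives inference without nuisance parameters. Given a fixed number $m\ge2$ of independent blocks, the Student $t$-interval computed from their prices has asymptotically exact coverage for $p_u$, by the continuous mapping theorem.

To describe nearby contexts jointly, let $\Pi$ be a Poisson process on $\mathbb R^2$ with intensity $d\omega\,e^{-y}dy$. Let $\mathcal Z(\beta)$ be the first coordinate of the point $(\omega,y)\in\Pi$ that maximizes $y-(\omega-\beta)^2/2$.

**Theorem 4.5.** *For $u$ in the interior of $\mathcal I$, the finite-dimensional distributions of*
$$\beta\longmapsto\frac1{h_n(u)}\left\{\widehat w_n\Big(u-\frac{\kappa_uh_n(u)}{f_0(w_u)}\,\beta\Big)-w_u\right\}$$
*converge to those of $\mathcal Z$.*

The process $\mathcal Z$ is a nondecreasing step function. Thus, on this scale, the rule moves between isolated offsets about $h_n$ apart, although the jumps of $\widehat S$ are only about $n^{-1/3}$ apart.

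The Gumbel approximation is too coarse to give a useful bound on the bias. An exact stationarity identity gives the following one.

**Theorem 4.6.** $\displaystyle\sup_{x\in\mathcal X}\big|\mathbb E\,\widehat p_n(x)-p_{\theta_0^\top x}\big|=\widetilde{\mathcal O}(n^{-1/3}).$

### 4.3 Exact regret and optimal design

Let $U=\theta_0^\top x_1$, and let $e_0>0$ be the expected regret of one uniformly drawn price. Define
$$e(w)=e_0+\mathbb E[r_U^*-r_U(w)],\qquad \mathcal C(g)=\int eg,\qquad \mathcal A(g)=\mathbb E\left[\left\{\frac{(r_U^*)^2F_0(w_U)}{g(w_U)}\right\}^{1/3}\right].$$

**Theorem 4.7.** *Take $m_k=1$ and any deterministic schedule with $n_k\to\infty$.*

*(a) The expected regret in epoch $k$ is*
$$(1+o(1))\left\{\mathcal C(g)\,n_k+\mathcal A(g)\,\tau_k\,(n_k\log^2n_k)^{-1/3}\right\}.\tag{2}$$

*(b) As $T\to\infty$ along the ends of epochs,*
$$R(T)\ge(1+o(1))\,\frac{8\cdot3^{-5/4}}{2^{3/4}-1}\;\mathcal C(g)^{1/4}\mathcal A(g)^{3/4}\,\frac{T^{3/4}}{\sqrt{\log T}}.$$
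*Equality holds when $n_k\sim2\cdot3^{-5/4}\{\mathcal A(g)/\mathcal C(g)\}^{3/4}\tau_k^{3/4}/\sqrt{\log\tau_k}$.*

*(c) Suppose that the optimal offset $w_U$ has a density $q$. Over designs satisfying Assumption 4.3(c),*
$$\inf_g\ \mathcal C(g)^{1/4}\mathcal A(g)^{3/4}=\int_{\{q>0\}}e^{1/4}q^{3/4}S_0F_0^{1/4}f_0^{-1/2}.$$
*The infimum is approached by positive Lipschitz approximations of*
$$g^*\propto(q/e)^{3/4}S_0F_0^{1/4}f_0^{-1/2}\,\mathbf 1\{q>0\}.$$

*Proof.* (a) By Lemma 4.2, one round from each of the two exploration steps together cost $\mathcal C(g)+o(1)$. By Theorem 4.4(b) and dominated convergence, an exploitation round costs $(1+o(1))\mathcal A(g)(n_k\log^2n_k)^{-1/3}$. Replacing the number $\tau_k-2n_k$ of such rounds by $\tau_k$ changes the total by $o(n_k)$.

(b) Along any subsequence on which $\log n_k/\log\tau_k$ stays away from $3/4$, expression (2) exceeds $\tau_k^{3/4}$ by a power of $\tau_k$. In minimizing (2) we may therefore replace $\log n_k$ by $\frac34\log\tau_k$.

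The minimum of $\mathcal Cn+Dn^{-1/3}$ is attained at $n=(D/3\mathcal C)^{3/4}$ and equals $4\mathcal Cn$ there. Apply this with $D=\mathcal A\tau_k(\frac34\log\tau_k)^{-2/3}$. Then sum over epochs, using that the last one has length $\sim T/2$ and that $\sum_{j\ge1}2^{-3j/4}=(2^{3/4}-1)^{-1}$.

(c) By (1), $r_u^*=S_0(w_u)^2/f_0(w_u)$. Hence $\mathcal A(g)=\int\phi g^{-1/3}$, where $\phi=q\,(S_0^4F_0/f_0^2)^{1/3}$ on $\{q>0\}$ and $\phi=0$ elsewhere. Hölder's inequality gives
$$\Big(\int eg\Big)^{1/4}\Big(\int\phi g^{-1/3}\Big)^{3/4}\ge\int e^{1/4}\phi^{3/4},$$
with equality for $g\propto(\phi/e)^{3/4}$, which is $g^*$.

The left side is unchanged when $g$ is multiplied by a constant. Approximate $g^*+\epsilon$, in $L^1$ and almost everywhere, by Lipschitz functions bounded below by $\epsilon$. Apply dominated convergence and then let $\epsilon\downarrow0$. ∎

**Remark.** Under the original schedule, (2) shows that asymptotically all regret comes from exploration. The schedule $n_k\asymp\tau_k^{3/4}/\sqrt{\log\tau_k}$ attains the best order without knowledge of the instance. The best constants do depend on the instance.

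Bracale et al. suggest choosing the design to minimize the integrated squared error of $\widehat S$. The usual asymptotic form of that criterion, $\int(S_0F_0f_0/g)^{2/3}$, leads to $g\propto(S_0F_0f_0)^{2/5}$. Part (c) shows that regret calls for a different design.

### 4.4 Regret upper bound with averaging

**Theorem 4.8.** *With $\tau_1\ge8$, $m_k=\lfloor\tau_k^{1/6}\rfloor$ and $n_k=\lfloor\tau_k^{1/2}\rfloor$, Algorithm 1 satisfies $R(T)=\widetilde{\mathcal O}(T^{2/3})$.*

*Proof.* Uniformly in $x$ and $p$, we have $\operatorname{reg}(p,x)\le C(p-p_u)^2$. Given the current context, the $m_k$ recommended prices are i.i.d. By Theorems 4.4(a) and 4.6, their average has mean squared error at most
$$Cn_k^{-1/3}/m_k+\widetilde{\mathcal O}(n_k^{-2/3})=\widetilde{\mathcal O}(\tau_k^{-1/3}).$$
Exploration takes at most $2\tau_k^{2/3}$ rounds. Epoch $k$ therefore costs $\widetilde{\mathcal O}(\tau_k^{2/3})$, and summing over epochs finishes the proof. ∎

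## 5 Conclusions

For smooth demand, the antitonic price behaves like the optimal price plus a wide and nearly centered Gaussian error. The width of that error determines the regret of the original policy and its optimal design. The centering lets a plain average reduce the regret exponent to $2/3$.

These are asymptotic statements for a fixed instance with an interior optimum. Extreme-value limits typically set in slowly, and we have not examined the accuracy of the constants at moderate sample sizes. It remains open whether the constant of Theorem 4.7(c) can be attained with a design learned from earlier epochs.

## Appendix A. Missing Proofs

Sections A.1 and A.2 solve the problem in a stationary Brownian model. Section A.3 couples that model to the data, and Section A.4 concludes. Throughout, $n$ is large and
$$\Lambda=\log n,\qquad\zeta=\Lambda^{1/3},\qquad\ell=(\Lambda/n)^{1/3},\qquad\eta=\Lambda^3n^{-1/2},\qquad\delta=\Lambda^4n^{-1/6}.$$

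We use three published results.

**(R1)** (Groeneboom, 1989.) For a two-sided Brownian motion $W$, the maximizer $Z$ of $W(s)-s^2$ is almost surely unique and symmetric in law. Moreover, $\log\mathbb P(Z>y)\sim-2y^3/3$ as $y\to\infty$.

**(R2)** (Sakhanenko, 1984.) Consider at most $n$ independent variables with mean zero, variance one and a common bound. They can be coupled with i.i.d. standard normals so that, with probability $1-\mathcal O(n^{-2})$, all corresponding partial sums differ by at most $C\log n$. The constant depends only on the common bound.

**(R3)** (Rockafellar, 1970, Theorem 25.7.) If differentiable convex functions converge pointwise on an open interval to a finite differentiable function, then their derivatives converge locally uniformly.

We also use two elementary facts about continuous functions on an interval.

**(L1)** If the LCM of a function touches it at two points of a subinterval, then between those points it equals the LCM of the restriction to that subinterval. Any open interval on which the slope of the LCM is not constant contains a touching point.

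**(L2)** Suppose $H_1-H_2=R_1+R_2$ with $R_2$ Lipschitz, and let $D_i$ be the slope of the LCM of $H_i$. Then
$$D_1(t)\le D_2(t-\eta)+2\|R_1\|_\infty/\eta+\operatorname{Lip}(R_2).$$

To verify (L2), note that the slope of an LCM is an inf-sup of chord slopes. Adding $R_2$ therefore changes it by at most $\operatorname{Lip}(R_2)$. Adding $R_1$ changes the LCM by at most $\|R_1\|_\infty$. Now compare the increments of the two majorants over $[t-\eta,t]$ and use concavity.

### A.1 Extremes of the stationary error process

Let $\xi(s)$ be the slope at $s$ of the LCM of $s'\mapsto W(s')-(s'-s)^2/2$. The process $\xi$ is stationary. Also, $\xi(s)-s$ is the slope of the LCM of $W(s)-s^2/2$, so it is nonincreasing.

Up to a null event, $\xi(0)>y$ exactly when the maximizer of $W(s)-s^2/2-ys$ is positive. Translation and scaling then give $\xi(0)\overset d=2^{2/3}Z$. By (R1),
$$\log\mathbb P(\pm\xi(0)>y)\sim-y^3/6.\tag{3}$$
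On $[j,j+1]$ we have $\xi(j+1)-1\le\xi\le\xi(j)+1$. Hence, for a fixed $\mu>0$ and an interval $I$ with $|I|\ge1$,
$$\mathbb P\Big(\sup_I|\xi|>\mu\zeta\Big)\le|I|\,n^{-\mu^3/6+o(1)}.\tag{4}$$
In particular, $|\xi|\le3\zeta$ on $[-n,n]$ w.h.p.

Put $L=9\zeta$. Define $\xi^L(s)$ in the same way as $\xi(s)$, but with the LCM taken over $[s-L,s+L]$. If $|\xi|\le3\zeta$ on this interval, then $\xi(s')-s'$ is not constant on any subinterval longer than $6\zeta$. In that case (L1) gives $\xi^L(s)=\xi(s)$.

Define the cell maxima
$$X_k=\sup\{\xi^L(s):2Lk\le s\le2L(k+1)\},\qquad k\in\mathbb Z.$$
The variable $X_k$ depends only on the increments of $W$ on $[2Lk-L,2Lk+3L]$. The sequence is therefore stationary and 1-dependent. Concavity gives $|X_0|\le L/2+L^{-1}\operatorname{osc}_{[-L,3L]}W$, so
$$\mathbb P(|X_0|>y)\le Ce^{-c\zeta y^2}\qquad(y\ge L).\tag{5}$$

Let $Q_1(y)=\mathbb P(X_0>y)$ and $Q_2(y)=\mathbb P(X_0\vee X_1>y)$. The next lemma upgrades the logarithmic estimate (3) to an exact hazard rate.

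**Lemma A.1.** *For $i=1,2$, the function $Q_i$ is smooth, and $Q_i(\mu\zeta)=n^{-\mu^3/6+o(1)}$ for each $\mu\in(0,3)$. Uniformly for $y\in[\zeta/2,5\zeta/2]$,*
$$-(\log Q_i)'(y)=(1+o(1))\,y^2/2.$$

*Proof.* By (4), $\xi^L=\xi$ on the cells involved, except with probability at most $n^{-27/6+o(1)}$. The estimate of $Q_i(\mu\zeta)$ follows, with (3) giving the lower bound and (4) the upper bound.

Let $X$ be $X_0$ or $X_0\vee X_1$. It depends on the increments of $W$ on an interval of length $a\zeta$, where $a=36$ or $a=54$. On this interval, decompose $W$ into a Brownian bridge and an independent linear function. The slope $D$ of the linear part has law $N(0,1/(a\zeta))$.

Adding a linear function shifts every LCM slope by the same amount. Thus $X=X^\circ+D$, with $X^\circ$ a function of the bridge, and
$$Q_i(y)\,e^{a\zeta y^2/2}=\sqrt{\frac{a\zeta}{2\pi}}\int e^{a\zeta yy'}\,e^{-a\zeta y'^2/2}\,\mathbb P(X^\circ>y')\,dy'.$$
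The right side is the Laplace transform of a positive measure, so it is smooth and log-convex. Hence
$$\mu\longmapsto\Lambda^{-1}\log Q_i(\mu\zeta)+a\mu^2/2$$
is convex. It converges on $(0,3)$ to $-\mu^3/6+a\mu^2/2$. Now (R3) and $\Lambda=\zeta^3$ give the hazard rate. ∎

From now on $N$ is a real number with $N\asymp n^{1/6}\Lambda^{-2/3}$. The estimates below are uniform when the implied constants are fixed.

**Lemma A.2.** *There are numbers $b_n\sim\zeta$ such that the variables $Y_k=\zeta^2(X_k-b_n)/2$ have the following properties.*

*(i) For finitely many disjoint bounded intervals $I$, the maxima $\max_{k/N\in I}Y_k$ converge jointly to independent variables with c.d.f.s $\exp(-|I|e^{-y})$. This is the law of the corresponding maxima of $\Pi$.*

*(ii) For all $y\ge0$,*
$$N\,\mathbb P(Y_0>y)\le Ce^{-cy},\qquad\mathbb P\Big(\max_{0\le k\le N}Y_k<-y\Big)\le Ce^{-cy}.$$
*At $y=4\log\Lambda$, the second probability is at most $e^{-c\Lambda^2}$.*

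*(iii) Let $y_1=\zeta^2(5\zeta/2-b_n)/2$ and $\mathcal J=[-4\log\Lambda-2,\,y_1]$. Then $N\,\mathbb P(Y_0>y_1)\le n^{-2}$. Both $\mathbb P(Y_0\in\mathcal J)$ and the density of $Y_0$ on $\mathcal J$ are $\widetilde{\mathcal O}(1/N)$.*

*Proof.* Put $\bar Q=Q_2-Q_1$, so that $\bar Q(y)=\mathbb P(X_0>y\ge X_1)$. If $X_0>y$, then $X_0>y\ge X_1$, or $X_1>y\ge X_2$, or both $X_0$ and $X_2$ exceed $y$. Hence $Q_1\le2\bar Q+Q_1^2$, which gives
$$Q_1/3\le\bar Q\le Q_1\quad\text{on }[\zeta/2,\infty).$$
By continuity and Lemma A.1, we can choose $b_n\sim\zeta$ with $N\bar Q(b_n)=1$.

For fixed $y$, Lemma A.1 gives $Q_i(b_n+2y/\zeta^2)/Q_i(b_n)\to e^{-y}$. Since $Q_i(b_n)\le C\bar Q(b_n)$, we may subtract and obtain
$$N\bar Q(b_n+2y/\zeta^2)\to e^{-y}.$$

(i) Decomposing according to the last exceedance gives
$$\mathbb P\Big(\max_{1\le k\le r}X_k>y'\Big)=r\bar Q(y')+\mathcal O\big(Q_1(y')+r^2Q_1(y')^2\big).$$
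Take $y'=b_n+2y/\zeta^2$ and $r=\lfloor\sqrt N\rfloor$. Cut each interval into blocks of $r$ indices, with all blocks separated by at least one index. The blocks are independent. The $\mathcal O(\sqrt N)$ unused indices contain an exceedance with probability $o(1)$. Multiplying the block probabilities proves (i).

(iii) Lemma A.1 gives $NQ_1(5\zeta/2)\le n^{-2}$. It also shows that the hazard rate of $Y_0$ lies in $[1/2,7]$ on $\mathcal J$. Since $1\le N\,\mathbb P(Y_0>0)\le3$, the remaining claims follow.

(ii) The first inequality follows from the hazard bound for $y\le y_1$. It follows from (iii) for $y_1<y\le C_1\Lambda$, and from (5) for $y>C_1\Lambda$ when $C_1$ is large.

For $0\le y\le4\log\Lambda$, the hazard bound and the independence of the even-indexed $Y_k$ give
$$\mathbb P\Big(\max_{0\le k\le N}Y_k<-y\Big)\le\exp(-ce^{y/2}).$$
At the right endpoint this equals $e^{-c\Lambda^2}$, which by monotonicity handles all $y\le\Lambda^2$. For larger $y$, apply (5) to $X_0$ alone. ∎

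### A.2 The penalized maximum

Define
$$V_k(\beta)=Y_k-\tfrac12(k/N-\beta)^2,\qquad\Phi(\beta)=\max_{k\in\mathbb Z}V_k(\beta).$$
By Lemma A.2(ii) and a union bound, the maximum is attained and $\Phi(\beta)$ is integrable. Let $k_0$ be the smallest maximizer at $\beta=0$. Call $k$ a *near-maximizer at $\beta$* if $V_k(\beta)\ge\Phi(\beta)-\delta$.

**Lemma A.3.**

*(i) For fixed $\beta$, the probability that some near-maximizer satisfies $|k|>jN$ is at most $Ce^{-cj^2}$.*

*(ii) For finitely many $\beta$ and any choices $\widehat k(\beta)$ of near-maximizers, the variables $\widehat k(\beta)/N$ converge jointly to $\mathcal Z(\beta)$. The pair $(\widehat k(0)/N,\ \Phi(0)-\log\sqrt{2\pi})$ converges to independent standard normal and standard Gumbel variables.*

*(iii) $|\mathbb Ek_0|\le1/2$.*

*(iv) With probability $1-\widetilde{\mathcal O}(n^{-1/6})$, every near-maximizer at $0$ lies within distance $1$ of $k_0$.*

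*Proof.* (i) We may take $j$ large. By Lemma A.2(ii), $\Phi(\beta)-\delta\ge-j^2/8$ except with probability $Ce^{-cj^2}$. On this event, a near-maximizer with $|k|>jN$ must satisfy $Y_k\ge(k/N)^2/8$. The probability of that is at most
$$\sum_{|k|>jN}CN^{-1}e^{-c(k/N)^2}\le Ce^{-c'j^2}.$$

(ii) Fix $\omega_0$. Let $M_-$ and $M_+$ be the maxima of $V_k(\beta)$ over $k/N\le\omega_0$ and over $k/N>\omega_0$.

By Lemma A.2(i)–(ii), restricting $k/N$ to a large compact interval changes these maxima with arbitrarily small probability. On that interval, approximate the parabola uniformly by step functions. Lemma A.2(i) then shows that $(M_-,M_+)$ converges to the corresponding pair for $\Pi$, jointly over finitely many $(\beta,\omega_0)$.

The two limits in each pair are independent and have continuous laws, so they are almost surely distinct. Moreover,
$$\{M_->M_++\delta\}\subset\{\widehat k(\beta)/N\le\omega_0\}\subset\{M_-\ge M_+-\delta\}.$$
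This proves convergence of the locations, jointly with the maxima.

The map $(\omega,y)\mapsto(\omega,y-\omega^2/2)$ sends $\Pi$ to a Poisson process with product intensity $e^{-\omega^2/2}d\omega\,e^{-y}dy$. Its highest point has a standard normal location. The height of that point is independent of the location, with c.d.f. $\exp(-\sqrt{2\pi}e^{-y})$.

(iii) Evaluating at $k_0$ gives
$$\Phi(\pm1/N)\ge\Phi(0)+\frac{\pm2k_0-1}{2N^2}.$$
By stationarity, $\Phi(\pm1/N)$ has the same law as $\Phi(0)$. Taking expectations proves the claim.

(iv) By (i) and Lemma A.2, the following hold w.h.p.:

- all near-maximizers satisfy $|k|\le\Lambda N$;
- $\Phi(0)\ge-4\log\Lambda-1/2$;
- $Y_k\le y_1$ for all $|k|\le\Lambda N$.

On this event, every near-maximizer has $Y_k\in\mathcal J$. If $|k-k'|\ge2$, then $Y_k$ and $Y_{k'}$ are independent, and Lemma A.2(iii) gives
$$\mathbb P\big(Y_k,Y_{k'}\in\mathcal J,\ |V_k(0)-V_{k'}(0)|\le\delta\big)=\widetilde{\mathcal O}(\delta/N^2).$$
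Sum this over the $\mathcal O(\Lambda^2N^2)$ pairs. ∎

### A.3 Coupling with the antitonic fit

In this section $t\in[0,1]$ denotes a quantile of the design. Let $G$ be the c.d.f. of $g$, and put $\psi=S_0\circ G^{-1}$ and $\sigma^2=\psi(1-\psi)$.

Sort the offsets as $w_{(1)}<\dots<w_{(n)}$, with responses $y_{(i)}$. Let $H$ be the linear interpolation of $H(i/n)=n^{-1}\sum_{j\le i}y_{(j)}$. The slope of its LCM is $\widehat\psi(t)=\widehat S(w_{(\lceil nt\rceil)})$.

Condition on $\widehat\theta$ and the offsets. When Lemma 4.2 holds there is no clipping, and the $y_{(i)}$ are independent Bernoulli variables with nonincreasing means
$$\pi_i=\mathbb E_xS_0\big(w_{(i)}+(\widehat\theta-\theta_0)^\top x\big).$$
Lemma 4.2 and the Dvoretzky–Kiefer–Wolfowitz inequality give, w.h.p.,
$$\max_i\big\{|w_{(i)}-G^{-1}(i/n)|+|\pi_i-\psi(i/n)|\big\}\le C\sqrt{\Lambda/n}.\tag{6}$$
We work conditionally on a realization for which Lemma 4.2 and (6) hold.

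The standard min-max argument, also used by Bracale et al., gives w.h.p.
$$\sup_{0<t\le1}|\widehat\psi(t)-\psi(t)|\le C\ell.\tag{7}$$
Indeed, by Hoeffding's inequality, every average of $j$ consecutive responses is within $C\sqrt{\Lambda/j}$ of its mean. In the min-max formula at an index $i>n\ell$, choose the left endpoint $i-\lfloor n\ell\rfloor$. This gives the upper bound. For $i\le n\ell$, use $\widehat\psi\le1=\psi(0)$. The lower bound is symmetric, since $\psi(1)=0$.

By compactness and Assumption 4.3, uniformly in $u\in\mathcal I$ and $w\in\overline{\mathcal U}$,
$$r_u^*-r_u(w)\ge c(w-w_u)^2.\tag{8}$$
It follows that $u\mapsto w_u$ is Lipschitz. Its range is a compact subinterval of $\mathcal U$, on which $f_0>0$ by (1). All constants below are therefore uniform in $u$.

Fix $u$, and abbreviate $h=h_n(u)$ and $\varrho=\varrho_n(u)$. Put
$$t_*=G(w_u),\qquad\sigma_*=\sigma(t_*),\qquad\gamma=-\psi'(t_*)=\frac{f_0(w_u)}{g(w_u)},$$
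$$\lambda=\Big(\frac{\sigma_*^2}{n\gamma^2}\Big)^{1/3},\qquad s(t)=\frac{t-t_*}{\lambda},\qquad N=\frac{g(w_u)h}{2L\lambda}.$$
Then $N\asymp n^{1/6}\Lambda^{-2/3}$, and (1) gives
$$p_u\gamma\lambda=\varrho\zeta^2.\tag{9}$$
Let $\mathcal W=\{t:|t-t_*|\le\Lambda n^{-1/6}\}$.

**Lemma A.4.** *The data can be coupled with $W$ so that w.h.p., for all $t\in\mathcal W$,*
$$\gamma\lambda\,\xi(s(t+\eta))-C\eta\ \le\ \widehat\psi(t)-\psi(t)\ \le\ \gamma\lambda\,\xi(s(t-\eta))+C\eta.$$

*Proof.* For $i/n$ in a fixed small neighborhood of $t_*$, put $\sigma_i^2=\pi_i(1-\pi_i)$ and $\varepsilon_i=(y_{(i)}-\pi_i)/\sigma_i$. These variables are uniformly bounded. By (R2), there is a two-sided Brownian motion $B$ such that, w.h.p. and throughout this neighborhood,
$$\frac1n\sum_{i<l\le j}\varepsilon_l=\frac{B(j/n)-B(i/n)}{\sqrt n}+\mathcal O(\Lambda/n).$$
Set $W(s)=\lambda^{-1/2}\{B(t_*+\lambda s)-B(t_*)\}$.

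For $t\in\mathcal W$, let $I_t=[t-C_2\ell,t+C_2\ell]$, where $C_2$ is a large constant. For $l/n\in I_t$ we have $\sigma_l-\sigma(t)=\mathcal O(\ell)$. Apply Hoeffding's inequality with a union bound over the summation ranges and the grid values $t\in n^{-1}\mathbb Z$. W.h.p., every partial sum of $(\sigma_l-\sigma(t))\varepsilon_l$ within $I_t$ is $\mathcal O(\ell\sqrt{n\ell\Lambda})=\mathcal O(\Lambda)$.

Rounding to the grid adds at most $\mathcal O(\Lambda/n)$ to the normalized sums, by the Brownian modulus of continuity. Hence, for $t'\in I_t$,
$$H(t')-H(t)=\psi(t)(t'-t)+\frac{\sigma(t)}{\sigma_*}\Big\{\sigma_*\frac{B(t')-B(t)}{\sqrt n}-\frac\gamma2(t'-t)^2\Big\}+R_1(t')+R_2(t').\tag{10}$$
Here $\|R_1\|_\infty\le C\Lambda/n$, and $R_2$ collects the error in the mean. By (6), and because $\psi'$ and $\sigma$ are Lipschitz near $t_*$,
$$\operatorname{Lip}(R_2)\le C\big(\sqrt{\Lambda/n}+\Lambda n^{-1/6}\ell\big)\le C\eta.$$

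Since $\sigma_*\sqrt{\lambda/n}=\gamma\lambda^2$, the LCM over $\mathbb R$ of the expression in braces has slope $\gamma\lambda\,\xi(s(t'))-\gamma(t'-t)$ at $t'$.

We have (7), the bound $\psi'\le-c$ near $t_*$, and $|\xi|\le3\zeta$ on $[-n,n]$. So neither this slope nor $\widehat\psi$ is constant on an interval of length $C\ell$ near $\mathcal W$. For $C_2$ large, (L1) shows that restricting either function to $I_t$ leaves its LCM unchanged on $[t-2\eta,t+2\eta]$.

Apply (L2) to (10) in both directions, noting that $\Lambda/(n\eta)\le\eta$. Finally, replacing $\sigma(t)/\sigma_*$ by $1$ costs $\mathcal O(\Lambda n^{-1/6}\ell)=\mathcal O(\eta)$. ∎

**Proposition A.5.** *Fix $\beta$ and suppose $u'=u-\beta\kappa_uh/f_0(w_u)\in\mathcal I$. Let $\widehat u=u'+\mathcal O(\sqrt{\Lambda/n})$. W.h.p. there is a near-maximizer $\widehat k$ at $\beta$ such that*
$$\left|\frac{\widehat w_n(\widehat u)-w_u}{h}-\frac{\widehat k}{N}\right|\le\delta.$$
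*If $\beta=0$, the maximal fitted revenue equals $r_u^*+\varrho\zeta^2b_n+2\varrho\,\Phi(0)+\mathcal O(\eta)$.*

*Proof.* Put $\Psi(t)=(\widehat u+w_{(\lceil nt\rceil)})\widehat\psi(t)$. Let $\widehat t$ be the grid maximizer of $\Psi$ that corresponds to $\widehat w_n(\widehat u)$. By (6)–(8), $|\widehat t-t_*|\le C\sqrt\ell$.

Write $\omega(t)=(t-t_*)/(g(w_u)h)$. Then $|\omega(\widehat t)|\le C\sqrt\Lambda$, and
$$G^{-1}(t)=w_u+h\omega(t)+\mathcal O\big(h^2\omega(t)^2\big).\tag{11}$$
We have $r_{u'}=r_u+(u'-u)S_0$ and $\kappa_uh^2=2\varrho$. A Taylor expansion therefore gives, uniformly on $\mathcal W$,
$$\Psi(t)=c_\beta-\varrho\,(\omega(t)-\beta)^2+p_u\{\widehat\psi(t)-\psi(t)\}+\mathcal O(\eta),\qquad c_\beta=r_{u'}(w_u)+\varrho\beta^2.\tag{12}$$
The remainder collects the cubic terms, which are $\mathcal O(\Lambda^3n^{-1/2})$, and the errors from (6) and from $\widehat u-u'$. It also includes the cost $\mathcal O(\Lambda n^{-1/6}\ell)$ of replacing the multiplier of $\widehat\psi-\psi$ by $p_u$.

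The point $s(t)$ lies in cell $k$ exactly when $\omega(t)\in[k/N,(k+1)/N]$. For $|k|\le\Lambda N$, the corresponding values of $t$, enlarged by $\eta$ on each side, lie in $\mathcal W$. Over this range the quadratic term of (12) varies by $\mathcal O(\varrho\Lambda/N)=\mathcal O(\eta)$. Also, $\xi=\xi^L$ on all these cells w.h.p.

Let $\widehat k$ be a cell containing $s(\widehat t-\eta)$. The upper bound of Lemma A.4, together with (9), gives
$$\Psi(\widehat t)\le c_\beta+\varrho\zeta^2b_n+2\varrho V_{\widehat k}(\beta)+C\eta.$$
For any $|k|\le\Lambda N$, take the supremum of the lower bound of Lemma A.4 over those $t$ for which $s(t+\eta)$ lies in cell $k$. This gives
$$\Psi(\widehat t)\ge c_\beta+\varrho\zeta^2b_n+2\varrho V_k(\beta)-C\eta.$$

By Lemma A.3(i), w.h.p. one of these $k$ attains $\Phi(\beta)$. Since $\eta/\varrho=o(\delta)$, the index $\widehat k$ is a near-maximizer. The same two inequalities give the formula for the fitted revenue, because $c_0=r_u^*$. The location estimate follows from (6), (11) and the bound $|\omega(\widehat t)-\widehat k/N|\le2/N$. ∎

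### A.4 Proofs of Theorems 4.4–4.6

**Proof of Theorem 4.4.** Apply Proposition A.5 with $\beta=0$ and $\widehat u=\widehat\theta^\top x$. Put $\Delta_n=(\widehat p_n(x)-p_u)/h$. Then w.h.p.
$$|\Delta_n-\widehat k/N|\le2\delta.\tag{13}$$
Lemma A.3(ii) gives the normal limit. Lemma A.3(i) bounds the fourth moment of $\Delta_n$ on the event where (13) holds. Off that event, $|\Delta_n|\le p_{\max}/h$, which contributes $\mathcal O(n^{-1}h^{-4})=o(1)$. This proves (a).

Uniformly in $x$ and $p\in[0,p_{\max}]$,
$$\operatorname{reg}(p,x)=\tfrac12\kappa_u(p-p_u)^2+\mathcal O(|p-p_u|^3).$$
Thus $\operatorname{reg}(\widehat p_n(x),x)/\varrho=\Delta_n^2+\mathcal O(h|\Delta_n|^3)$. Part (b) follows from (a) and uniform integrability.

For (c), use the last assertion of Proposition A.5 and Lemma A.3(ii), with
$$\mu_n=\varrho\{\zeta^2b_n+\log(2\pi)\}\sim\varrho\log n.$$
∎

**Proof of Theorem 4.5.** Apply Proposition A.5 with $\widehat u=u'$ for each of the finitely many values of $\beta$. The same coupling serves all of them. Lemma A.3(ii) then gives the claim. ∎

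**Proof of Theorem 4.6.** Let $\mathcal E$ be the event on which (13) holds and all near-maximizers at $0$ satisfy $|k|\le\Lambda N$. Then $\mathbb P(\mathcal E^c)=\mathcal O(1/n)$. The second moments of $\Delta_n$ and $k_0/N$ are bounded, so the Cauchy–Schwarz inequality gives
$$\mathbb E\big[|\Delta_n-k_0/N|\,;\,\mathcal E^c\big]=\mathcal O(n^{-1/2}).$$
By (13) and Lemma A.3(iv),
$$\mathbb E\big[|\Delta_n-k_0/N|\,;\,\mathcal E\big]\le2\delta+\frac1N+2\Lambda\cdot\widetilde{\mathcal O}(n^{-1/6})=\widetilde{\mathcal O}(n^{-1/6}).$$
Lemma A.3(iii) gives $|\mathbb Ek_0/N|\le1/(2N)$. Hence $|\mathbb E\Delta_n|=\widetilde{\mathcal O}(n^{-1/6})$, uniformly in $x$. Multiplying by $h=\mathcal O(n^{-1/6})$ completes the proof. ∎
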